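\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{Topology-preserving Controlled Perturbation with Subquadratic Size and Logarithmic Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Topology-preserving Controlled Perturbation}
\maketitle

\begin{abstract}
Controlled perturbation lets a geometric algorithm run with few bits by moving its input slightly. For meshes and solids this is dangerous: a perturbation that is large enough for low precision may push one sheet of the input through another.

We show that a subquadratic amount of subdivision removes the danger. Every simplicial complex of dimension at most two with $n$ simplices in the unit cube of $\R^3$ can be deformed into a complex with $O(n^{7/4}\polylog n)$ simplices whose coordinates have $O(\log(n/\delta))$ bits. The deformation is an isotopy of space that moves no point by more than $\delta$, and the bounds do not depend on the smallest feature of the input. Conversely, $\Omega((n/L)^{3/2})$ vertices may be necessary for $L$ bits if $\delta$ is below a constant times $n^{-1/2}$. In the plane, two new vertices per edge suffice. As a consequence, controlled perturbation with a fixed set of polynomial predicates can preserve the topology of the input at logarithmic precision, provided that the input may be subdivided. We bound size and precision; we do not analyze running times.
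\end{abstract}

\section{Introduction}

\subsection{Perturbation of Structured Input}

Geometric algorithms are designed for real numbers and executed with finitely many bits. \emph{Controlled perturbation}, introduced by Halperin and Shelton~\cite{HS98}, bridges this gap. It moves the input by a random amount of at most $\delta$ and certifies every floating-point sign with a guard. The general analyses of Mehlhorn, Osbild and Sagraloff~\cite{MOS11} and of Osbild~\cite{O12} show that $O(\log(n/\delta))$ bits suffice for $n$ bounded input numbers and a fixed set of polynomial predicates.

These analyses perturb the coordinates independently. Osbild points out that a simple polygon may then cease to be simple. His remedy is the \emph{object-preserving perturbation}, which translates each object as a whole. A translation, however, does not change an orientation test within one object, and it needs a grid that is fine enough for the given object. This leaves the following question. Can an object with arbitrarily small features be brought to logarithmic precision without a change of its topology, and at what cost? Several lines of work touch it.

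\emph{Rounding without new vertices} is hard. Milenkovic and Nackman~\cite{MN90} proved that rounding to a prescribed precision while keeping the combinatorial structure is NP-complete.

\emph{Snap rounding} inserts vertices and allows features to collapse. In space, Fortune~\cite{F99} rounds a subdivision of size $n$ with displacement $\delta$ to $\log_2(n/\delta)+O(1)$ bits, using $O(n^4)$ vertices. Devillers, Lazard and Lenhart~\cite{DLL20} reach $\log_2(1/\delta)+O(1)$ bits with size $O(n^{13})$. In both results, disjoint parts of the input may merge.

\emph{Feature separation}, due to Milenkovic and Sacks~\cite{MS19}, is a practical method that modifies a mesh until its vertices can be rounded safely. We are not aware of an earlier subquadratic worst-case size bound for rounding in space to logarithmic precision.

\subsection{Our contribution}

Informally, a \emph{$\delta$-copy} of a complex is a subdivided version of it that has been deformed by at most $\delta$, without any collision or collapse. It has \emph{precision} $L$ if its coordinates are multiples of $2^{-L}$. Definition~\ref{def-copy} gives the details. Throughout the paper, $n\ge2$ and $0<\delta\le\frac12$.

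\emph{We show that subquadratic size suffices in space.}

\begin{theorem}[space]\label{theo-space}
Every complex of dimension at most two with $n$ simplices in $[0,1]^3$ has a $\delta$-copy of size $O(n^{7/4}\polylog n)$ and precision $O(\log(n/\delta))$.
\end{theorem}

The input may have real coordinates and need not be a manifold. Compared with Fortune's theorem, the exponent drops from $4$ to $7/4$ and nothing collapses. In exchange, we use a constant factor more bits and make no claim about the running time. For meshes of bounded degree with few crossings in a suitable projection, the size is near-linear (Corollary~\ref{cor-crossings}).

\emph{We show that near-linear size is impossible in general.}

\begin{theorem}[lower bound]\label{theo-lower}
There is a constant $c>0$ with the following property. For all integers $L,m\ge1$ there are $O(Lm^2)$ disjoint segments in $[0,1]^3$ such that every $\delta$-copy with $\delta\le c/m$ and precision $L$ has at least $m^3$ vertices.
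\end{theorem}

Thus $n$ segments may require $\Omega((n/L)^{3/2})$ vertices if $\delta\le c/\sqrt n$. The best exponent in Theorem~\ref{theo-space} therefore lies between $3/2$ and $7/4$. We do not close this gap.

\emph{We show that linear size suffices in the plane.}

\begin{theorem}[plane]\label{theo-plane}
Every plane straight-line graph with $n$ vertices has a $\delta$-copy with two new vertices per edge and precision $\log_2(1/\delta)+O(\log n)$.
\end{theorem}

\emph{We obtain a topology-preserving perturbation policy.} The copy of Theorem~\ref{theo-space} leaves enough room for an independent perturbation of its vertices. So the known analyses for polynomial predicates apply to it (Corollary~\ref{cor-cp}).

Our construction lifts the sheets of the input apart in the order of their depth. Once they are apart, their projections can be redrawn, and the pattern of up to quadratically many crossings need not be kept. A depth order exists only locally. To find regions in which it exists, we use the theorem of Aronov and Sharir~\cite{AS18} on depth cycles among lines, and de Berg's transfer of it to triangles~\cite{dB17}. The exponent $7/4$ arises as in de Berg's paper. Those papers cut objects into pieces and do not consider precision.

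\subsection{Content}

Section~\ref{sec-def} contains the definitions and basic lemmas. Section~\ref{sec-plane} treats the plane. The construction in space works in two stages. The first stage, in Section~\ref{sec-base}, chooses a triangulation of the projection plane. The second stage, the \emph{method of lifting and sliding} of Section~\ref{sec-lift}, turns such a triangulation into a copy. We prove the lower bound in Section~\ref{sec-lower} and return to controlled perturbation in Section~\ref{sec-policy}. The appendix lists the main identifiers.

\section{Basic Definitions and Tools}\label{sec-def}

We define copies in Section~\ref{sec-copy} and the depth relation in Section~\ref{sec-depth}. All distances refer to the maximum norm $\|\cdot\|$.

\subsection{Size, Precision, Copy}\label{sec-copy}

A \emph{complex} $K$ is a finite geometric simplicial complex in $\R^d$. Its \emph{size} is the number of its simplices, and $|K|$ is their union. We write $\sigma^\circ$ for the relative interior of a simplex $\sigma$. Every point $p\in|K|$ lies in $\sigma^\circ$ for exactly one $\sigma$, its \emph{carrier} $\sigma(p)$. The complex has \emph{precision} $L$ if its vertices lie in $2^{-L}\Z^d$.

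\begin{definition}[copy]\label{def-copy}
A \emph{$\delta$-isotopy} is a continuous family $(H_s)_{0\le s\le1}$ of homeomorphisms of $\R^d$ with $H_0=\mathrm{id}$ and $\|H_s(p)-p\|\le\delta$ for all $p$ and $s$. A complex $K'$ is a \emph{$\delta$-copy} of $K$ if there is a $\delta$-isotopy such that $H_1(|K|)=|K'|$ and $H_1(\sigma)$ is a union of simplices of $K'$ for every $\sigma\in K$.
\end{definition}

A $\delta$-copy of a $\delta'$-copy is a $(\delta+\delta')$-copy. We may also change coordinates by an integer matrix $S$ of determinant one. If $K'$ is a $\delta$-copy of $SK$, then $S^{-1}K'$ is a $\|S^{-1}\|\delta$-copy of $K$ with the same size and precision.

Our isotopies come from linear motions of vertices.

\begin{lemma}[motion]\label{lem-motion}
Let $\varphi_0,\varphi_1:|K|\to\R^d$ be affine on each simplex, with $\|\varphi_1-\varphi_0\|\le\delta$ everywhere. If $\varphi_s=(1-s)\varphi_0+s\varphi_1$ is injective for all $s\in[0,1]$, then there is a $\delta$-isotopy with $H_s\circ\varphi_0=\varphi_s$.
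\end{lemma}
\begin{proof}
The functions $\|p-q\|$ and $\|\varphi_s(p)-\varphi_s(q)\|$ on $|K|\times|K|$ are piecewise linear and have the same zeros. Comparing them at the vertices of a common triangulation shows that $\varphi_s$ is bi-Lipschitz. Since $\varphi_1-\varphi_0$ is Lipschitz, the constants are locally uniform in $s$, and hence uniform. Therefore
\[
V(s,\varphi_s(p)):=\varphi_1(p)-\varphi_0(p)
\]
is a Lipschitz function on a subset of $\R^{1+d}$. Extend each of its components to a Lipschitz function on $\R^{1+d}$ and truncate it to $[-\delta,\delta]$. The flow of this vector field is the desired isotopy. \qed
\end{proof}

\begin{lemma}[small moves]\label{lem-small}
If any two disjoint simplices of $K$ have distance greater than $2\delta$, then moving each vertex by at most $\delta$ yields a $\delta$-copy. If $|K|\subset[-2,2]^3$ and $K$ has precision $L\ge1$, then disjoint simplices have distance at least $2^{-O(L)}$.
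\end{lemma}
\begin{proof}
Suppose that two distinct points collide during the linear motion. Subtract the componentwise minimum from their two vectors of barycentric coordinates, and rescale. This gives a collision between two simplices without a common vertex, which is impossible. So Lemma~\ref{lem-motion} applies.

The distance of two simplices is the optimum of a linear program of constant size with $O(L)$-bit data. Cramer's rule gives the second claim. \qed
\end{proof}

\subsection{Depth Relation, Prepared Position}\label{sec-depth}

Let $K$ be a complex of dimension at most two and size $n$ in $\R^3$. We denote the projection to the $xy$-plane by $\pi$ and the height of a point $p$ by $z(p)$. For distinct simplices and $U\subset\R^2$, we write $\sigma\prec_U\tau$ if some vertical line over $U$ meets $\sigma^\circ$ below $\tau^\circ$. We omit $U$ if $U=\R^2$.

\begin{definition}[prepared]\label{def-prepared}
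We call $K$ \emph{prepared with slope} $\Lambda\ge1$ if:
\begin{enumerate}
\item[(P1)] The projected vertices are distinct, no three of them are collinear, and no three lines spanned by them meet in a point other than a projected vertex.
\item[(P2)] Every simplex $\sigma$ lies on the graph of a $\Lambda$-Lipschitz affine function $A_\sigma$.
\item[(P3)] If $\sigma\prec\tau$, then $z(p)-z(q)\le\Lambda\|\pi p-\pi q\|$ for all $p\in\sigma$ and $q\in\tau$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem-prepare}
After an arbitrarily small move of its vertices and an integer shear with entries at most $n^2$, the complex $K$ is prepared with slope $4$.
\end{lemma}
\begin{proof}
Consider the shears $(x,y,z)\mapsto(x+az,y+bz,z)$ with integers $0\le a,b\le n^2$. After a generic small move, (P1) holds for all of them.

Now choose a plane through each simplex, and a weakly separating plane for each pair of simplices. The latter exists because the relative interiors are disjoint. These are at most $n^2$ planes. A shear turns a normal vector $(\alpha,\beta,\gamma)$ into $(\alpha,\beta,\gamma-a\alpha-b\beta)$. The inequality
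\[
|\gamma-a\alpha-b\beta|<\tfrac12\max\{|\alpha|,|\beta|\}
\]
holds for at most $n^2+1$ of the $(n^2+1)^2$ shears. Hence some shear makes all chosen planes graphs of $4$-Lipschitz functions. This gives (P2). If $\sigma\prec\tau$, then $\sigma$ lies weakly below their separating plane and $\tau$ weakly above it. This gives (P3). \qed
\end{proof}

For a prepared complex, $\pi$ is injective on every simplex. A \emph{crossing} is a point of $\pi e^\circ\cap\pi f^\circ$ for distinct edges $e$ and $f$.

Two disjoint convex sets occur in the same order on all vertical lines that meet both. Hence $\prec$ has no cycle of length two. Moreover, if $\sigma\prec\tau$, then $\tau$ is not a face of $\sigma$, so $\sigma$ and $\tau^\circ$ are disjoint. This yields the \emph{inheritance rule}:
\begin{equation}\label{for-inherit}
\sigma\prec\tau,\quad e\text{ is an edge of }\sigma,\quad \pi e^\circ\cap\pi\tau^\circ\cap U\ne\emptyset
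\quad\Longrightarrow\quad e\prec_U\tau .
\end{equation}
The symmetric rule holds for edges of $\tau$.

The next lemma is de Berg's~\cite[Proposition~1]{dB17}. We include a proof because our simplices may share faces.

\begin{lemma}[de Berg]\label{lem-deberg}
Let $K$ be prepared, and let $U\subset\R^2$ be an open convex set that contains no projected vertex. If $\prec_U$ is acyclic on the edges of $K$, then it is acyclic on $K$.
\end{lemma}
\begin{proof}
Put $U(\sigma)=U\cap\pi\sigma^\circ$. Suppose that there is a cycle. Among the shortest cycles take one with the fewest triangles. It contains consecutive members $\alpha\prec_U\sigma\prec_U\beta$ where $\sigma$ is a triangle.

Let $Y=U(\alpha)\cap U(\beta)$ if the cycle has length three. Otherwise let $Y$ be the union of the sets $U(\tau)$ over all members $\tau\ne\alpha,\sigma,\beta$. In both cases $Y$ is connected and meets $U(\alpha)$ and $U(\beta)$. It misses $U(\sigma)$, since otherwise the cycle could be shortened.

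As $U$ contains no corner of $\pi\sigma$, the set $U\setminus U(\sigma)$ is a disjoint union of at most three relatively closed caps, each cut off by one edge of $\sigma$. So $Y$ lies in the cap of a single edge $e$. By convexity, $U(\alpha)$ and $U(\beta)$ meet $\pi e^\circ$. Rule~(\ref{for-inherit}) gives $\alpha\prec_U e\prec_U\beta$. Replacing $\sigma$ by $e$ contradicts the choice of the cycle. \qed
\end{proof}

\section{The Rounding of Planar Triangulations}\label{sec-plane}

Here we round a planar triangulation after a refinement by a constant factor. Theorem~\ref{theo-plane} follows directly. We also record some properties of the refinement that are needed in space.

The \emph{cells} of a triangulation are its vertices, open edges and open triangles. The \emph{star} $\St(v)$ is the union of the cells that have $v$ as a vertex.

\begin{lemma}[planar rounding]\label{lem-plane}
Let $T$ be a triangulation of a triangle, of size at most $N$. Let $\mathcal E$ be a set of at most $N$ segments, each of which meets each edge of $T$ in at most one point. For every $\kappa>0$ there is a refinement $T_1$ of $T$ with the following properties.
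\begin{enumerate}
\item[(a)] Every edge of $T$ receives two new vertices, and every triangle is split into $13$. No new vertex lies on a segment of $\mathcal E$. No two old vertices are adjacent.
\item[(b)] The edges of $T_1$ lie within distance $\kappa$ of the edges of $T$. The star of an old vertex lies within distance $\kappa$ of that vertex.
\item[(c)] The star of a new vertex lies in an open convex set that contains no old vertex. This set is an open triangle of $T$ or lies within distance $\kappa$ of an edge of $T$.
\item[(d)] For every $\eta\in(0,1]$ there is an $\eta$-isotopy whose final map $g$ is affine on the triangles of $T_1$, such that $g(T_1)$ has precision $\log_2(1/\eta)+O(\log N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, ``vertical'' refers to the $y$-direction.

Step 1 (bound the slopes). Consider the shears $(x,y)\mapsto(x+jy,y)$ with $j\in\{0,\dots,2N\}$. A given segment has absolute slope greater than $2$ after at most one of them. So we may assume that all edges of $T$ and all segments of $\mathcal E$ have absolute slope at most $2$. This costs a factor $2N+1$ in $\eta$ and $\kappa$.

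Step 2 (rank the cells). Say that one cell is below another if this is so on some vertical line. This relation is acyclic, as in Guibas and Yao~\cite{GY80}. Indeed, the $x$-ranges of a shortest cycle would form a chordless cycle of intervals. It would thus have at most three members, and they would meet a common vertical line, which is impossible. We number the cells with distinct even \emph{ranks} $\rho\in\{2,4,\dots,2N\}$ that increase upwards.

Step 3 (refine). Let $\omega>0$ be sufficiently small. On every edge $uv$, let $u_v$ and $v_u$ be the points at horizontal distance $\omega$ from $u$ and $v$, respectively. Consider a triangle $t$ with corners $a,b,c$ from left to right. We assume that $b$ lies above $ac$; the other case is the mirror image. Choose $a'$ inside the vertical segment $a_ca_b$, choose $c'$ inside the vertical segment $c_ac_b$, and choose $b'$ vertically below $b$ at distance less than $\omega$. All new points can be chosen off $\mathcal E$. We split $t$ into the ten triangles
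\begin{gather*}
aa_ca',\quad aa'a_b,\quad cc_ac',\quad cc'c_b,\quad a_cc_ac',\\
a_cc'a',\quad a'a_bb_a,\quad b_ab'b,\quad c'c_bb_c,\quad b_cb'b,
\end{gather*}
each of which has a vertical side, and the three triangles
\[
a'b_ab',\qquad b'b_cc',\qquad a'b'c'.
\]
In each of the last three, the middle vertex lies above the side that joins the other two, and this side has absolute slope at most $3$.

Properties (a) and (b) hold for small $\omega$. The stars of $a',b',c'$ lie in the interior of $t$. The neighbors of $u_v$ have abscissae in the $x$-range of $uv$, and vertical distance at most $4\omega$ from $uv$. So $\St(u_v)$ lies in a thin open parallelogram around $uv$ whose vertical sides pass through $u$ and $v$. This proves (c).

Each vertex of $T_1$ gets the rank of the cell of $T$ that contains it. The only exception is $b'$, which gets $\rho(t)+1$ (or $\rho(t)-1$ in the mirror case). Then the rank increases upwards along every vertical side. In each of the last three triangles, the middle vertex has a larger rank than the other two.

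Step 4 (round). Put $\varepsilon=\eta/(2N+2)$, and let $\tau$ be the largest power of two with $\tau\le\varepsilon/(30N)$. First, move every ordinate $y$ linearly to a multiple of $\tau$ within $\varepsilon/10$ of $y+\varepsilon\rho$. Second, let $x_1<x_2<\cdots$ be the distinct abscissae, of which there are at most $3N$, and move $x_i$ linearly to $\tau(\lfloor x_i/\tau\rfloor+i)$. This changes each abscissa by at most $\varepsilon/10$ and keeps their order, including ties.

Every triangle keeps its orientation. Its signed area is an affine function of time during each move, so it suffices to check the ends of the two moves. A vertical side stays vertical and keeps its direction, and the third vertex stays on its side. For one of the other triangles, let $y=\ell(x)$ be the original line through its two outer vertices. At each vertex, $y-\ell(x)$ increases by $\varepsilon\rho$, up to an error of at most $\varepsilon/10+3\varepsilon/10<\varepsilon/2$. So the middle vertex stays above the opposite side.

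The moving map is injective at all times. Since the order of the abscissae is fixed, the cells whose images meet a given vertical line are exactly the cells met by some vertical line in $T_1$. They form a sequence from bottom to top. All triangles keep their orientation and all vertical edges their direction, so the images follow each other from bottom to top as well. Now Lemma~\ref{lem-motion} gives (d). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{theo-plane}]
Extend the graph to a triangulation of a surrounding triangle and apply Lemma~\ref{lem-plane} with $\eta=\delta$. \qed
\end{proof}

\section{The Choice of the Base Triangulation (1st Stage)}\label{sec-base}

In this section $K$ is a prepared complex of size $n$. A \emph{base triangulation} is a triangulation of a triangle that contains $\pi|K|$ in its interior, with no further vertices on the boundary. Section~\ref{sec-admissible} defines the interface between the two stages. Section~\ref{sec-weight} constructs a good base triangulation.

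\subsection{Admissibility and Weight}\label{sec-admissible}

\begin{definition}[admissible, weight]\label{def-admissible}
A base triangulation $T$ is \emph{admissible} if:
\begin{enumerate}
\item[(A1)] Every projected vertex of $K$ is a vertex of $T$, and no other vertex of $T$ lies on a projected edge. No edge of $T$ is a projected edge or contains a crossing.
\item[(A2)] For every open triangle $t$ of $T$, the relation $\prec_t$ is acyclic on the edges of $K$.
\end{enumerate}
The weight $\mu(e)$ of an edge of $K$ is one plus the number of triangles of $K$ that contain it. The \emph{weight} of a base triangulation is
\[
W(T)=\sum_{t}\Bigl(1+\sum_{e:\ \pi e\cap t\neq\emptyset}\mu(e)\Bigr),
\]
where $t$ runs over the closed triangles of $T$.
\end{definition}

We have $\sum_e\mu(e)\le3n$. If $T$ is admissible, then $n=O(W(T))$, and no edge of $T$ overlaps a projected edge.

A \emph{cut set} is a finite set of points on the open edges of $K$ such that the depth relation among the resulting parts of the edges is acyclic. We also require that every edge has a cut, and that no cut projects onto the line of another projected edge.

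\begin{lemma}\label{lem-generic}
Let the vertices of a base triangulation $T$ include the projections of the vertices of $K$ and of a cut set. Then a generic small move of all vertices of $T$, except the projected vertices of $K$, makes $T$ admissible and does not increase $W(T)$.
\end{lemma}
\begin{proof}
A closed triangle that misses a segment still misses it after a small move. So the weight does not increase.

Property (A1) holds generically for the moved vertices and their edges. An edge of $T$ with two fixed ends is not a projected edge, because every projected edge had a vertex of $T$ in its interior. By (P1) it contains no crossing either.

Let $v$ be the vertex of $T$ at a cut of $e$. It has neighbors strictly on both sides of the line of $\pi e$. After the move, $v$ lies on one side, so one of its edges meets $\pi e$ close to the cut. Hence the part of $\pi e$ in an open triangle cannot contain crossings on both sides of a cut. A cycle that violates (A2) would thus be a cycle among the parts of the edges. \qed
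\end{proof}

\subsection{A Triangulation of Small Weight}\label{sec-weight}

We use the following theorem of Aronov and Sharir~\cite[Theorem~2.1]{AS18}: \emph{any $N$ non-vertical lines in general position in $\R^3$ can be cut at $O(N^{3/2}\polylog N)$ points so that the depth relation among the pieces is acyclic.} We combine it with a planar cutting, as de Berg does~\cite{dB17}. Some additional care is needed, since we want a true triangulation and since an edge may have large weight.

\begin{lemma}\label{lem-weight}
There is an admissible triangulation $T$ with $W(T)=O(n^{7/4}\polylog n)$. If $\pi|K|\subset[-B,B]^2$ with $B\ge1$, then its coordinates are $O(B)$.
\end{lemma}
\begin{proof}
Step 1 (find cuts). Replace every edge $e$ by $\mu(e)$ lines that are very close to its supporting line, all in general position. Cut these lines by the theorem above. For each $e$ keep only its line with the fewest cuts.

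If the lines are close enough, every crossing of $K$ corresponds to a crossing of two kept lines with the same vertical order. By (P1), these crossings occur in the same sequence along $e$ and along its line. They divide $e$ into gaps. Transfer each cut of the line to a generic point of the corresponding gap, or of both adjacent gaps if the cut hits one of these crossings. Add one more cut per edge. The result is a cut set.

We call the projections of the cuts and of the vertices of $K$ \emph{marks}. Give the line of $\pi e$ the weight $\mu(e)$, and let $\mu(q)$ be the total weight of the lines through a point $q$. By the choice of the kept lines,
\[
M:=\sum_{\text{marks }q}(1+\mu(q))=O(n^{3/2}\polylog n).
\]

Step 2 (sample). By the $\varepsilon$-net theorem (see~\cite{M02}), we can select at most $r=O(n^{3/4}\log n)$ of the weighted lines with the following property. An open triangle that misses all selected lines is met by lines of total weight at most $n^{1/4}$.

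Take a square that contains $\pi|K|$ in its interior. Cut it by the selected lines and triangulate the resulting faces by diagonals. This gives $O(r^2)$ \emph{large triangles}. By the zone theorem (see~\cite{M02}), any line meets the interiors of $O(r)$ of them. Applying this to two nearby parallels shows that any line meets $O(r)$ closed large triangles.

Step 3 (insert the marks). Inside each large triangle $\Delta$ take a slightly smaller homothetic triangle whose interior contains all marks interior to $\Delta$. Triangulate it with these marks as vertices. Split each of the three remaining trapezoids by a diagonal. If a side of $\Delta$ carries marks, join them to the opposite corner of the triangle at this side.

We obtain a triangulation of the square with $O(r^2+M)$ \emph{small triangles}. Every vertex on the boundary of $\Delta$ belongs to at most four small triangles in $\Delta$. We complete it to a base triangulation with $O(r)$ triangles outside the square.

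Step 4 (bound the weight). Suppose that a weighted line meets a small triangle $t\subset\Delta$. Either it meets the interior of $\Delta$, or it passes through a vertex of $t$ on the boundary of $\Delta$. In the second case, this vertex is a corner of $\Delta$ or a mark inside a side of $\Delta$. These three possibilities contribute $O((r^2+M)n^{1/4})$, $O(nr)$ and $O(M)$ to the weight, respectively. The sum is $O(n^{7/4}\polylog n)$. Lemma~\ref{lem-generic} finishes the proof. \qed
\end{proof}

\section{The Method of Lifting and Sliding (2nd Stage)}\label{sec-lift}

The second stage accepts any admissible triangulation.

\begin{theorem}[lifting and sliding]\label{theo-lift}
Let $K$ be a complex of size $n$ that is prepared with slope $\Lambda$, and let $T$ be admissible with weight $W$. Let $B$ be an upper bound on $n$, $\Lambda$, $W$ and the absolute coordinates of $T$. Then $K$ has a $\delta$-copy of size $O(W\log n)$ and precision $O(\log(B/\delta))$.
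\end{theorem}

We define the amounts of the lifts in Section~\ref{sec-labels} and subdivide $K$ in Section~\ref{sec-pieces}. Section~\ref{sec-separation} shows that lifted sheets cannot collide. The proof is assembled in Section~\ref{sec-assemble}, in the steps of Table~\ref{tab-steps}.

\begin{table}
\centerline{\fbox{\begin{minipage}{0.9\columnwidth}
Step 1: round the base triangulation (define $g$)\\
Step 2: lift every sheet according to its labels (add $\varepsilon R$)\\
Step 3: slide the sheets to grid positions (define $P_1$ and $Z_1$)\\
Step 4: merge the coplanar pieces
\end{minipage}}}
\caption{The steps of the method of lifting and sliding.}\label{tab-steps}
\end{table}

Let $T_1$ be the refinement of Lemma~\ref{lem-plane}, where $\mathcal E$ is the set of projected edges. We choose $\kappa$ so small that two conditions hold. No crossing lies within distance $\kappa$ of an edge of $T$. And the closed $\kappa$-neighborhood of a vertex $v$ of $T$ meets only those projected vertices and edges that contain $v$.

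Then $T_1$ satisfies (A1), and $W(T_1)\le13W$. From now on, cells and stars refer to $T_1$. We call its edges \emph{walls}.

\subsection{Labels}\label{sec-labels}

Each vertex $v$ of $T_1$ will prescribe a lift for every simplex in
\[
\Sigma_v=\{\sigma\in K:\pi\sigma^\circ\cap\St(v)\ne\emptyset\}.
\]
The obvious choice is the position of $\sigma$ in a depth order. But then one additional sheet would bend all sheets above it. Instead, we read the lifts off the randomized search trees of Seidel and Aragon~\cite{SA96}, a device that is familiar from order maintenance.

\begin{lemma}[labels]\label{lem-labels}
There are $D=O(\log B)$ and labels $\lambda_v(\sigma)\in(0,1)\cap2^{-D}\Z$, for all $v$ and $\sigma\in\Sigma_v$, with the following properties.
\begin{enumerate}
\item[(a)] If $v=\pi o$ for a vertex $o$ of $K$, then all simplices that contain $o$ have the same label at $v$. For all other pairs, $\sigma\prec_{\St(v)}\tau$ implies $\lambda_v(\sigma)<\lambda_v(\tau)$.
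\item[(b)] Call $\sigma$ \emph{calm} over a closed triangle $t$ of $T_1$ if $t\subset\pi\sigma^\circ$ and $\sigma$ has the same label at the three corners of $t$. There are $O(W\log n)$ pairs $(\sigma,t)$ such that $\pi\sigma$ meets $t$ and $\sigma$ is not calm over $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 (lists). Let $v$ be a new vertex, and let $U$ be the convex set of Lemma~\ref{lem-plane}(c). The relation $\prec_U$ is acyclic on the edges, either by (A2) or because $U$ contains no crossing. By Lemma~\ref{lem-deberg}, we can arrange $\Sigma_v$ in a list that respects $\prec_{\St(v)}$.

Let $v$ be an old vertex. Then $\Sigma_v$ consists of the triangles whose open projection contains the $\kappa$-neighborhood of $v$ and, if $v=\pi o$, of the simplices that contain $o$. We represent the latter by the single entry $o$, and sort the list by the height over $v$. Disjoint convex sets have a consistent vertical order, so this list respects $\prec_{\St(v)}$ between different entries.

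Part 2 (trees). Give the simplices of $K$ independent random priorities, uniform in $[0,1]$. In each list, the entry of highest priority becomes the root and gets the label $\frac12$. The entries before it are labeled recursively within $(0,\frac12)$, and those after it within $(\frac12,1)$. This gives (a).

The tree of a list with $k$ entries is a random binary search tree. Let $Y_k$ be the sum of $2^{\text{depth}}$ over its $k+1$ empty positions. Filling a uniformly random position multiplies the expectation by $1+3/(k+1)$, so $\mathrm{E}\,Y_k=\binom{k+3}{3}$. There are $O(W)$ lists. By Markov's inequality, with probability at least $\frac34$ all trees have height at most some $D=O(\log B)$. Then all labels are multiples of $2^{-D}$.

Part 3 (counting). Suppose that $\pi\sigma$ meets $t$ but $t\not\subset\pi\sigma^\circ$. Then $\sigma$ is a vertex or an edge, or one of its projected edges meets $t$. There are $O(W)$ such pairs.

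Let $C(t)$ be the set of triangles $\sigma$ with $t\subset\pi\sigma^\circ$. They occur in the lists of all three corners of $t$, in the same order. Suppose that $\sigma\in C(t)$ has no ancestor outside $C(t)$ in the tree of a corner. By induction from the root, its label there equals its label in the tree of the sublist $C(t)$. So $\sigma$ is calm over $t$, unless it descends from an entry outside $C(t)$ in one of the three trees.

An entry at distance $j$ in a list descends from a given entry with probability $1/(j+1)$. Hence an entry has $O(\log n)$ descendants in expectation. It remains to count the entries outside $C(t)$, over all $t$ and all corners $v$ of $t$. If $v$ is old, there is at most one. If $v$ is new, each such entry is an edge, or has an edge, whose projection meets a closed triangle at $v$. New vertices have bounded degree, so the total is $O(W)$. Therefore (b) also holds with probability at least $\frac34$. \qed
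\end{proof}

\subsection{Pieces and Placements}\label{sec-pieces}

An edge and its triangles have different labels in general. We insert thin margins in which the lift passes from one label to the other.

By (A1), a projected edge $\pi e$ crosses the walls transversally at interior points, and different edges do so at different points. Next to each such point we choose two \emph{rail points} on the wall, one on either side. The rail points on one side of $\pi e$, together with the two ends of $\pi e$, span a polygonal path, a \emph{rail} of $e$. Each rail encloses a thin open strip with $\pi e$. We choose the rail points so close to $\pi e$ that the following holds.
\begin{itemize}
\item On every wall, the three points that belong to one edge are consecutive. We call all these points \emph{wall points}.
\item The closed strips of two edges with a common end meet only at that end.
\item For every triangle $\sigma\supset e$, one strip of $e$ lies in $\pi\sigma^\circ$. The part of $\sigma$ over it is the \emph{margin of $\sigma$ along $e$}.
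\end{itemize}

We cut all simplices over the walls, and each triangle also over the three rails that bound its margins. This decomposes $|K|$ into relatively open convex \emph{pieces}. A piece has one carrier and projects into one cell. Over an open triangle $t$, its projection is a chord of $t$, or a polygon inscribed in $t$ with at most two vertices on each closed side. We triangulate the polygons without new vertices, using the same diagonal in margin pieces with the same projection. The result is a subdivision $K_1$ of $K$.

\begin{lemma}[margins]\label{lem-margin}
Let $Q$ and $Q'$ be pieces over a cell $c$ with $\pi Q\cap\pi Q'\ne\emptyset$. If $Q$ lies in a margin along $e$ and $Q'$ lies in no margin along $e$, then $\pi Q'$ meets $\pi e^\circ$.
\end{lemma}
\begin{proof}
If $c$ is a wall, then $\pi Q$ is an interval between consecutive wall points, one of which lies on $\pi e$. So $\pi Q'$ is an interval that contains $\pi Q$. It does not end on $\pi e$, since otherwise $Q'$ would lie in a margin along $e$.

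If $c$ is a triangle, then $\pi Q$ is the region between the chord of $e$ and a chord of a rail of $e$. A chord of another edge or rail that enters this region can enter and leave it only through these two chords. Hence it crosses the chord of $e$. We are done if $\pi Q'$ is such a chord or is bounded by one. Otherwise $\pi Q'$ is a polygon that contains $\pi Q$. The chord of $e$ is not one of its sides, for the same reason as before. So this chord meets $\pi Q'$. \qed
\end{proof}

Let $g$ be the map of Lemma~\ref{lem-plane}(d), for a value $\eta$ that we fix later. A \emph{placement} assigns to each wall point a position in the interior of the image of its wall under $g$, keeping the order along every wall. It sends each vertex $v$ of $T_1$ to $g(v)$. We regard it as a map $P:|K|\to\R^2$ that is affine on the simplices of $K_1$. For example, $g\circ\pi$ is a placement.

A placement may change the order of the crossings along an edge. It preserves the following information.

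\begin{lemma}[placements]\label{lem-placement}
A placement $P$ is injective on each piece and maps the pieces over a cell $c$ into $g(c)$. For any two pieces, $P(Q)$ meets $P(Q')$ if and only if $\pi Q$ meets $\pi Q'$.
\end{lemma}
\begin{proof}
This is clear over vertices and walls. Over a triangle, $P$ keeps the cyclic order of the corners and wall points on the boundary. So chords go to chords, and inscribed polygons go bijectively to inscribed convex polygons.

Two chords meet if and only if they coincide or their ends alternate. A chord meets an open polygon if and only if the polygon has vertices strictly on both sides of it. Two open polygons are disjoint if and only if a chord that bounds one of them weakly separates their vertex sets. All three conditions depend only on the cyclic order. \qed
\end{proof}

\subsection{The Separation of the Sheets}\label{sec-separation}

Let $P$ be a placement. For a point $q$, let $w_v(q)$ be its barycentric coordinate with respect to the vertex $g(v)$ of $g(T_1)$. At the vertices $p$ of $K_1$ we define the \emph{lift}
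\begin{equation}\label{for-lift}
R(p)=\sum_v w_v(P(p))\,\lambda_v(\sigma(p)).
\end{equation}
The sum runs over the $v$ with nonzero coordinate, and for these we have $\sigma(p)\in\Sigma_v$. We extend $R$ affinely over the simplices of $K_1$. Note that $0<R<1$.

\begin{lemma}[separation]\label{lem-separation}
Let $P$ be a placement with $\|P-\pi\|\le2\eta$. Let $Z:|K|\to\R$ be affine on the simplices of $K_1$, with $|Z-z|\le3\Lambda\eta$. Let $\varepsilon2^{-D}>10\Lambda\eta$ and put $h=Z+\varepsilon R$. If $p\ne p'$ and $P(p)=P(p')$, then the carriers of $p$ and $p'$ are related by $\prec$, and
\[
\sigma(p)\prec\sigma(p')\quad\Longrightarrow\quad h(p)<h(p').
\]
In particular, the map $(P,h):|K|\to\R^3$ is injective.
\end{lemma}
\begin{proof}
Let $Q,Q'$ be the pieces and $\sigma,\sigma'$ the carriers of $p,p'$. By Lemma~\ref{lem-placement}, the pieces are distinct, lie over the same cell $c$, and have intersecting projections. So the carriers are distinct and related, say $\sigma\prec_c\sigma'$. We distinguish three cases.

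Case 1: \emph{no common vertex of $\sigma$ and $\sigma'$ projects to a vertex of $c$, and $Q,Q'$ do not lie in margins along the same edge.} Put $I=\{\sigma,e\}$ if $Q$ lies in the margin along an edge $e$, and $I=\{\sigma\}$ otherwise. Define $I'$, and possibly $e'$, in the same way for $Q'$. We claim that
\begin{equation}\label{for-all-below}
\alpha\prec_c\alpha'\qquad\text{for all }\alpha\in I,\ \alpha'\in I'.
\end{equation}
Lemma~\ref{lem-margin} and Rule~(\ref{for-inherit}) give $e\prec_c\sigma'$ and $\sigma\prec_c e'$ whenever these edges are defined. Suppose that both are defined. We have just seen that $\pi Q'$ meets the projection of the piece of $e$ over $c$. Lemma~\ref{lem-margin}, applied to $Q'$ and this piece, shows that $\pi e$ and $\pi e'$ meet in $c$. Rule~(\ref{for-inherit}) then gives $e\prec_c e'$. This proves the claim.

For every vertex $v$ of $c$ we have $c\subset\St(v)$. So (\ref{for-all-below}) and Lemma~\ref{lem-labels}(a) yield
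\[
\max_{\alpha\in I}\lambda_v(\alpha)+2^{-D}\le\min_{\alpha'\in I'}\lambda_v(\alpha').
\]
A vertex of the closure of $Q$ either has its carrier in $I$ or is a vertex $o$ of $\sigma$. In the second case, $R(o)=\lambda_{\pi o}(\sigma)$. By interpolation we obtain
\[
R(p)\le\sum_v w_v(P(p))\max_{\alpha\in I}\lambda_v(\alpha),
\qquad
R(p')\ge\sum_v w_v(P(p'))\min_{\alpha'\in I'}\lambda_v(\alpha').
\]
Since $P(p)=P(p')$, it follows that $R(p')-R(p)\ge2^{-D}$.

On the other hand, $\|\pi p-\pi p'\|\le4\eta$. By (P3) we have $z(p)-z(p')\le4\Lambda\eta$, and so $Z(p)-Z(p')\le10\Lambda\eta$. Hence $h(p)<h(p')$.

Case 2: \emph{$Q$ and $Q'$ lie in margins along the same edge $e$.} Then they have the same projection and the same triangulation. So $p$ and $p'$ are the same convex combination of corresponding vertices. Corresponding vertices on $e$ coincide. The other pairs lie over rail points, and they have positive total weight because $p\notin e$. Case~1 applies to these pairs, since no projected edge crosses a wall that ends at an old vertex. Hence $h(p)<h(p')$.

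Case 3: \emph{a common vertex $o$ of $\sigma$ and $\sigma'$ projects to a vertex of $c$.} We have $c\ne\{\pi o\}$, because $p\ne p'$. By the choice of $\kappa$, the closures of $Q$ and $Q'$ are simplices of $K_1$ with apex $o$, and their bases lie over the face of $c$ opposite to $\pi o$. Put $s=1-w_{\pi o}(P(p))>0$. Then
\[
p=(1-s)o+s\hat p,\qquad p'=(1-s)o+s\hat p'
\]
for points $\hat p,\hat p'$ of the bases. They have the carriers $\sigma,\sigma'$ and satisfy $P(\hat p)=P(\hat p')$. The opposite face has only new vertices, so Case~1 or Case~2 applies to them. Therefore $h(p')-h(p)=s\,(h(\hat p')-h(\hat p))>0$. \qed
\end{proof}

\subsection{Derivation of the Bounds}\label{sec-assemble}

\begin{proof}[of Theorem~\ref{theo-lift}]
Let $\varepsilon$ be the largest power of two with $\varepsilon\le\delta/4$. Let $\eta$ be the largest power of two with $10\Lambda\eta<\varepsilon2^{-D}$. We call a number \emph{short} if it is a multiple of $2^{-L}$ for some $L=O(\log(B/\delta))$. The numbers $\varepsilon$ and $\eta$, the labels and the coordinates of $g(T_1)$ are short.

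Step 1 (round the base). Apply the isotopy of Lemma~\ref{lem-plane}(d) in every horizontal plane. It takes $p\in|K|$ to $(P_0(p),z(p))$, where $P_0=g\circ\pi$.

Step 2 (lift). Let $R_0$ be the lift of $P_0$. Move linearly from $(P_0,z)$ to $(P_0,z+\varepsilon R_0)$. Points with the same image under $P_0$ lie on a common vertical line. By Lemma~\ref{lem-separation} with $Z=z$, the functions $z$ and $z+\varepsilon R_0$ order them in the same strict way. So all intermediate maps are injective.

Step 3 (slide). A wall has length $O(B)$ and carries at most $3n$ wall points. Hence there is a placement $P_1$ with $\|P_1-P_0\|\le\eta$ in which all wall points have short barycentric coordinates. Let $R_1$ be its lift. Round each $A_\sigma$ to an affine function $A'_\sigma$ with short coefficients such that $|A'_\sigma-A_\sigma|\le\eta$ on $[-2B,2B]^2$. At the vertices of $K_1$ put
\[
Z_1(p)=A'_{\sigma(p)}(P_1(p)),
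\]
and extend affinely. Then $|Z_1-z|\le\eta+2\Lambda\eta\le3\Lambda\eta$.

Move linearly from $(P_0,z+\varepsilon R_0)$ to $(P_1,Z_1+\varepsilon R_1)$. Each intermediate map $(1-s)P_0+sP_1$ is a placement within $2\eta$ of $\pi$. By~(\ref{for-lift}), its lift is $(1-s)R_0+sR_1$. So Lemma~\ref{lem-separation} applies at all times.

By Lemma~\ref{lem-motion}, Steps~2 and~3 extend to isotopies. The total displacement is at most $\eta+\varepsilon+(\varepsilon+3\Lambda\eta)\le\delta$. Every final vertex coordinate is a sum of products of boundedly many short numbers, and hence short.

Step 4 (merge). If $\sigma$ is calm over $t$ with label $\lambda$, then its part over $t$ has become the graph of $A'_\sigma+\varepsilon\lambda$ over $g(t)$. Two such triangles $t$ with a common corner have the same $\lambda$. So every connected component of the calm part of $\sigma$ is now a flat polygonal region.

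We triangulate each of these regions anew, keeping its boundary edges and using only its boundary vertices. This moves no point. The number of new simplices is linear in the number of boundary edges. Every boundary edge lies in the image of $\sigma^\circ$, so it also bounds a piece of $\sigma$ over a triangle where $\sigma$ is not calm. Finally, each pair in Lemma~\ref{lem-labels}(b) accounts for $O(1)$ simplices of $K_1$. The size is therefore $O(W\log n)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{theo-space}]
Prepare the complex by Lemma~\ref{lem-prepare}. By Lemma~\ref{lem-small}, the initial move can be chosen to give a $\delta/2$-copy. Take $T$ from Lemma~\ref{lem-weight}, so that $B=n^{O(1)}$. Apply Theorem~\ref{theo-lift} with $\delta/(2+2n^2)$ in place of $\delta$, and undo the shear. \qed
\end{proof}

The second stage gives a better size whenever a lighter base triangulation is available.

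\begin{corollary}\label{cor-crossings}
Let $K$ be a complex of size $n$ in $[0,1]^3$ that is prepared with slope $n^{O(1)}$. Assume that every vertex lies in $O(1)$ simplices and that there are $k$ crossings. Then $K$ has a $\delta$-copy of size $O((n+k)\log n)$ and precision $O(\log(n/\delta))$.
\end{corollary}
\begin{proof}
Cut every edge at least once, and between any two consecutive crossings. Each part has at most one crossing, so this is a cut set. The projected edges, subdivided at crossings and cuts, form a plane graph. Extend it, with all projected vertices, to a base triangulation with $O(n+k)$ triangles. A closed triangle meets only projected edges through its corners. So the weight is $O(n+k)$. Apply Lemma~\ref{lem-generic} and Theorem~\ref{theo-lift}. \qed
\end{proof}

\section{The Lower Bound}\label{sec-lower}

We construct a gadget of $O(L)$ lines that cannot remain straight at precision $L$. It uses only four directions, so the gadgets at the points of a cubic lattice can share their lines. This way of sharing is known from the lower bound for depth cycles~\cite{CE92,AS18}. Here the gadget has to force exponentially small distances.

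\subsection{The Gadget}

Let $d_1,d_2,d_3$ be the unit vectors and $d_0=-(1,1,1)$. A \emph{$k$-line} is a line of direction $d_k$. For $k\ne l$ put $f_{kl}(p)=\det(d_k,d_l,p)$. Up to sign, these linear forms are $x$, $y$, $z$, $x-y$, $y-z$ and $z-x$. The form $f_{kl}$ is constant on $k$-lines and on $l$-lines.

Fix an ordered pair $(k,l)$, and let $l',l''$ be the other two indices. Put $\alpha=f_{kl}$, $\beta=f_{kl'}$ and $\gamma=f_{kl''}$. Since the four directions sum to zero, $\alpha+\beta+\gamma=0$. The \emph{$(k,l)$-zigzag} consists of the $k$-lines $\ell_0,\dots,\ell_{100}$ with
\[
\alpha(\ell_i)=(-1)^i,\qquad\beta(\ell_i)=3i,
\]
together with separators. Along the zigzag, $\beta$ increases and $\gamma$ decreases. For each $i\ge1$, the \emph{separators} are an $l'$-line whose $\beta$-value lies strictly between those of $\ell_{i-1}$ and $\ell_i$, and an $l''$-line with the same property for $\gamma$.

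A \emph{level} is the union of the twelve zigzags. The gadget consists of levels $0,\dots,3L+7$, scaled about the origin by rapidly decreasing factors. We choose the factors so that the following holds for every $(k,l)$-zigzag:
\begin{quote}
$(*)$\quad The $\alpha$-value of every $l$-line of a later level lies strictly between $\alpha(\ell_{i-1})$ and $\alpha(\ell_i)$, for all $i$.
\end{quote}
Finally, we translate the lines by tiny generic amounts. This makes them pairwise disjoint and keeps all strict inequalities.

\subsection{Derivation of the Bound}

\begin{proof}[of Theorem~\ref{theo-lower}]
Put $a=1/(m+1)$ and $\delta=ca$ for a sufficiently small absolute constant $c$. It suffices to treat this value of $\delta$; the theorem then holds with the constant $c/2$. All constants in the $O$-notation are absolute.

Step 1 (place the gadgets). Shrink the gadget until all its lines pass within $\delta$ of the origin. Translate it to each of the $m^3$ \emph{centers} in $a\{1,\dots,m\}^3$, and clip the lines to the unit cube. Each line of the gadget has at most $3m^2$ distinct translates, so there are $O(Lm^2)$ segments.

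The segments are disjoint. Indeed, the $f_{kl}$-values of a $k$-line and an $l$-line differ by a multiple of $a$ plus a nonzero number of absolute value at most $4\delta<a$.

Suppose that a $\delta$-copy $K'$ of precision $L$, with isotopy $H_s$, has fewer than $m^3$ vertices. Then the open cube of radius $a/2$ around some center contains no vertex. From now on we consider the gadget at this center.

Write each of its lines $\ell$ as $p_\ell+td$, where $d$ is its direction and $p_\ell$ is within $\delta$ of the center. The part $|t|\le a/4$ is mapped by $H_1$ into the empty cube, and hence onto a straight segment inside one edge of $K'$. Let $\ell'$ be the line of this segment. It has a direction vector $d'_\ell$ with $\|d'_\ell-d\|\le4c$.

Step 2 (signs are preserved). Let $e$ be a $k$-line and $f$ an $l$-line of the gadget, with $k\ne l$. We claim that for all $p\in e'$ and $q\in f'$,
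\begin{equation}\label{for-sign}
\operatorname{sign}\det(d'_e,d'_f,q-p)=\operatorname{sign}\det(d_k,d_l,p_f-p_e)\ne0 .
\end{equation}
Consider the maps
\[
\Phi_s(t,u)=H_s(p_f+ud_l)-H_s(p_e+td_k),\qquad |t|,|u|\le a/4 .
\]
They never vanish, and they are within $4\delta$ of $ud_l-td_k$. Put $\nu=d_k\times d_l$. For small $c$, the image of the boundary of the square avoids the line $\R\nu$ and winds once around it. Hence the intersection number modulo two of $\Phi_s$ with the ray $\R_{>0}\nu$ does not depend on $s$.

For $s\in\{0,1\}$, the map $\Phi_s$ is a homeomorphism onto a flat parallelogram. This parallelogram meets $\R\nu$ transversally in exactly one point. The point lies on the ray if and only if the corresponding determinant in~(\ref{for-sign}) is positive. This proves the claim.

Step 3 (each level halves the scale). Suppose that a cube of radius $r$ meets $\ell'$ for all lines $\ell$ of the levels $j,j+1,\dots,3L+7$, where $j<3L+7$. We show that a cube of radius $r/2$ does the same for the later levels, that is, for those after level $j$.

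Choose a point $p[\ell]\in\ell'$ in the given cube. For a linear form $\psi$ write $\psi[\ell]=\psi(p[\ell])$. Let $\psi=\pm f_{kl}$, let $e$ be a $k$-line and let $f$ be an $l$-line. Then~(\ref{for-sign}) gives
\begin{equation}\label{for-order}
\psi(e)<\psi(f)\quad\Longrightarrow\quad\psi[e]\le\psi[f]+O(cr).
\end{equation}

Consider the $(k,l)$-zigzag of level $j$, and put $\Delta_i\psi=\psi[\ell_i]-\psi[\ell_{i-1}]$. The separators and~(\ref{for-order}) show that $\Delta_i\beta\ge-O(cr)$ and $\Delta_i\gamma\le O(cr)$. Therefore
\[
|\Delta_i\alpha|\le|\Delta_i\beta|+|\Delta_i\gamma|\le\Delta_i\beta-\Delta_i\gamma+O(cr).
\]
The right-hand side telescopes, and each form varies by at most $4r$ on the cube. So $|\Delta_i\alpha|\le0.08r+O(cr)$ for some $i$.

By $(*)$ and~(\ref{for-order}), the values $\alpha[\ell]$ of all later $l$-lines lie in an interval of length $0.08r+O(cr)$. The $(l,k)$-zigzag gives the same for the later $k$-lines. Level $j+1$ contains $k$-lines and $l$-lines on both sides of the center with respect to $\alpha$. By~(\ref{for-order}), the two intervals thus have distance $O(cr)$. We conclude that $f_{kl}[\ell]$ varies by at most
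\[
w=0.16r+O(cr)
\]
over all later $k$-lines and $l$-lines. This holds for every pair $k\ne l$.

Let $x^*$, $y^*$ and $z^*$ be the values $x[\ell]$ of a later $2$-line, $y[\ell]$ of a later $3$-line and $z[\ell]$ of a later $1$-line. The point $q^*=(x^*,y^*,z^*)$ lies in the given cube. For a later $1$-line, $y[\ell]$ and $z[\ell]$ are within $w$ of $y^*$ and $z^*$. The $2$-lines and $3$-lines are analogous. For a later $0$-line, comparison with a $1$-line and a $2$-line shows that $(y-z)[\ell]$ and $(x-z)[\ell]$ are within $3w$ of $y^*-z^*$ and $x^*-z^*$.

In every case there is $|t|\le2r$ with $\|p[\ell]+td-q^*\|\le3w$, where $d$ is the direction of $\ell$. So the distance of $\ell'$ from $q^*$ is at most $3w+8cr=0.48r+O(cr)\le r/2$.

Step 4 (contradiction). We start Step~3 with $r=a/2\le1$ and repeat it. In the end, a cube of radius $r\le2^{-3L-7}$ meets two lines $e'$ and $f'$ that are skew by~(\ref{for-sign}). They contain edges of $K'$, whose edge vectors $u$ and $v$ have norm at most $3$.

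The number $\det(u,v,q-p)$ does not depend on the choice of $p\in e'$ and $q\in f'$. Choosing vertices of $K'$ shows that it is a nonzero multiple of $2^{-3L}$. Choosing points of the cube bounds its absolute value by $6\cdot3\cdot3\cdot2r<2^{-3L}$. This is a contradiction. \qed
\end{proof}

\begin{remark}
The bound also holds for disjoint triangles. Attach a thin triangle to each segment. Every copy of the triangles contains a copy of the segments as a subcomplex.
\end{remark}

\section{Topology-preserving Perturbation Policy}\label{sec-policy}

We return to the question of the introduction. The policy is to replace the input by the copy of Theorem~\ref{theo-space}, and then to perturb the vertices of this copy independently.

We use the following consequence of the analysis of polynomials in~\cite{MOS11,O12}, where the exponent range of the arithmetic is assumed to be sufficient. \emph{Let $f$ be a nonzero polynomial, and let $\delta',\varrho\in(0,1)$. Perturb arguments in $[-2,2]$ independently and uniformly, by at most $\delta'$, on the regular grid that belongs to the floating-point precision $L$. Then the guard of $f$ fails with probability at most $\varrho$ if $L\ge C_f\log_2(2/(\delta'\varrho))$.} The constant $C_f$ depends only on $f$.

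\begin{corollary}\label{cor-cp}
Consider a guarded algorithm whose predicates are signs of polynomials from a fixed finite set of nonzero polynomials, each evaluated at distinct vertex coordinates of its input. Let $K$ be as in Theorem~\ref{theo-space}. There are a complex $K'$ of size $O(n^{7/4}\polylog n)$ and a parameter $\delta'\ge(\delta/n)^{O(1)}$ such that:
\begin{enumerate}
\item[(a)] Every perturbation of the vertices of $K'$ by at most $\delta'$ is a $\delta$-copy of $K$.
\item[(b)] For $p\in(0,1)$, the algorithm succeeds on a random grid perturbation of $K'$ with probability at least $p$, at a floating-point precision
\[
L=O\Bigl(\log\frac n\delta+\log\frac1{1-p}\Bigr).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Let $K'$ be a $\delta/2$-copy from Theorem~\ref{theo-space}. Lemma~\ref{lem-small} provides $\delta'\le\delta/2$ with $\delta'\ge(\delta/n)^{O(1)}$ and property (a).

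There are $N=n^{O(1)}$ ways to choose one of the polynomials and a tuple of distinct coordinates for it. Apply the quoted bound with $\varrho=(1-p)/N$ to each of them. With probability at least $p$, none of these guards fails. \qed
\end{proof}

\begin{remark}
The union bound runs over all tuples because the tuples that are actually evaluated may depend on the perturbation; see also Erickson, van der Hoog and Miltzow~\cite{EHM20}.
\end{remark}

\section{Appendix: Main Identifiers}

\noindent
\begin{tabular}{@{}l@{\quad}p{0.78\columnwidth}@{}}
$K$, $n$ & the input complex and its size.\\
$\delta$, $L$ & the displacement and the precision (Section~\ref{sec-copy}).\\
$\sigma(p)$ & the carrier of the point $p$ (Section~\ref{sec-copy}).\\
$\pi$, $z$, $\prec_U$ & projection, height and depth relation (Section~\ref{sec-depth}).\\
$\Lambda$, $A_\sigma$ & the slope bound and the plane of $\sigma$ (Definition~\ref{def-prepared}).\\
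$T$, $W$, $\mu$ & the base triangulation and the weights (Definition~\ref{def-admissible}).\\
$T_1$, $g$, $\eta$ & its refinement, its rounding and the rounding error (Lemma~\ref{lem-plane}).\\
$\lambda_v$, $D$ & the labels and their bit length (Lemma~\ref{lem-labels}).\\
$K_1$, $P$ & the subdivision of $K$ and a placement (Section~\ref{sec-pieces}).\\
$R$, $\varepsilon$ & the lift and its scale (Section~\ref{sec-separation}).
\end{tabular}

\end{document}
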